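# The sharp cost of moving the expansion point of a probabilistic Taylor expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

A Taylor polynomial is the posterior mean of a Gaussian process whose kernel is centred at the expansion point. We determine how close to Bayes-optimal Taylor polynomials can be when one prior has to serve every expansion point in an interval of length $h$. Suppose that, under a smooth prior with finite second moments, the mean-square errors of all these polynomials are within a factor $C$ of the Bayes risk. We prove that the prior, Gaussian or not, is entire of some finite exponential type $\tau$, and that $C$ is at least the geometric mean of $\cosh(h\tau\cos\theta)$ over the circle. This bound is sharp for every $\tau$, whereas Taylor kernels cannot do better than the arithmetic mean. We also find the optimal inefficiency for entire priors of every finite positive order and type and, at two expansion points, for priors with overlapping finite discs of convergence.

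## 1 Introduction

Given the derivatives of a function $f$ at $y$ up to order $n$, the classical prediction of $f(x)$ is the Taylor polynomial
$$T_{n,y}(x)=\sum_{k=0}^n\frac{f^{(k)}(y)}{k!}(x-y)^k .$$
Karvonen et al. (2021, Thm. 2.1) showed that this prediction is Bayesian. It is the posterior mean of a zero-mean Gaussian process whose covariance is a *Taylor kernel*
$$K_y(x,x')=\sum_{k=0}^\infty\frac{c_k}{(k!)^2}(x-y)^k(x'-y)^k,\qquad c_k>0. \tag{1.1}$$
Their examples include the Bessel kernel ($c_k=\lambda^k$) and the exponential kernel ($c_k=\lambda^kk!$).

The prior (1.1) depends on $y$. However, the optimisers, filters and differential equation solvers that motivate the construction expand the same function at many points, and a Bayesian account of such an algorithm calls for a single prior. With finite second moments, exact optimality at two points $a$ and $b$ is too much to ask. Already for $n=0$ it gives $\mathbb E f(a)^2=\mathbb E f(a)f(b)=\mathbb E f(b)^2$, so that $f(a)=f(b)$.

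This paper determines how nearly optimal Taylor polynomials can be. Let $Q(f)$ be the supremum of the ratio of their mean-square error to that of the posterior mean, over all orders and all $x,y\in[a,b]$. With $h=b-a$, we prove that
$$\inf\{Q(f): f\text{ has exponential type }\tau\}=\Phi(h\tau),\qquad \Phi(s)=\exp\bigg(\frac1{2\pi}\int_0^{2\pi}\log\cosh(s\cos\theta)\,d\theta\bigg), \tag{1.2}$$
and that $Q(f)=\infty$ for every prior which is not entire of exponential type.

### 1.1 Related Literature

Approximation in the reproducing kernel Hilbert space (RKHS) of a Taylor kernel is studied by Zwicknagl and Schaback (2013). Their results on Taylor polynomials, like those of Karvonen et al. (2021), concern expansions about the centre of the kernel.

Expanding about another point amounts to prediction with a misspecified covariance. The loss of efficiency in such prediction is bounded when the two RKHS norms are equivalent (Cleveland, 1971; Stein, 1999), and Kirchner and Bolin (2022) obtain characterisations that are uniform over observation schemes. Chan and Shapiro (1991) study translations in the RKHSs of entire Taylor kernels. Translations are bounded when $c_{k+1}/c_k$ is bounded, and the space then consists of functions of exponential type. Together, these results show that $Q(f)$ is finite for the Bessel kernel. They give neither a necessary condition for general priors nor the best constant.

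For functions analytic on a given domain larger than a disc, conformal mapping improves exponentially on the Taylor polynomial (Ciulli and Fischer, 1961; Costin and Dunne, 2022, Thm. 8). Lemma 2.1 is a Hilbert space form of this known principle. It does not resolve the constant in (1.2), for which we use a different argument.

Our extremal process belongs to the class of Taylor series with stationary multipliers, whose zeros were studied by Borichev et al. (2017). We bound its prediction error by the elementary half of Szegő's theorem (Grenander and Szegő, 1958). Section 4 borrows the central index from Wiman–Valiron theory (Hayman, 1974).

### 1.2 Contributions

Equation (1.2) is proved in Section 3. The lower bound needs only the two expansion points $a$ and $b$, and it persists as the order tends to infinity. Theorem 3.5 shows that no Taylor kernel of positive finite type attains it.

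More generally, let $Q_n^*$ be the larger of the two local inefficiencies at $a$ and $b$, defined in Section 2.1, and put $t_n=(\rho\tau)^{1/\rho}n^{1-1/\rho}$. We obtain the following leading-order values.

| Growth of the prior | Least possible $\log Q_n^*$ | Result |
|---|---|---|
| Order $\rho<1$, type $\tau$ | $h^2t_n^2/4$ | Theorem 4.1 |
| Exponential type $\tau$ | $\log\Phi(h\tau)$ | Theorems 3.2 and 3.3 |
| Order $\rho>1$, type $\tau$ | $2ht_n/\pi$ | Theorem 4.1 |
| Finite radius of convergence $R>h/2$ | $2n\log\Gamma(R)$, see (2.3) | Theorem 2.4 |

In each row, every prior in the class reaches at least this value along a subsequence of orders, and an explicit Gaussian prior does not exceed it asymptotically.

### 1.3 Notation

We fix $a<b$ and $h=b-a$. We write $\|X\|=(\mathbb E|X|^2)^{1/2}$ and $\langle g\rangle=\frac1{2\pi}\int_0^{2\pi}g(\theta)\,d\theta$. The variables $Z_k$ are independent and standard normal. We use the conventions $0/0=1$, $c/0=\infty$ for $c>0$, and $\Phi(\infty)=\infty$. The function $\Phi$ increases continuously and strictly from $1$ to $\infty$, with
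$$\log\Phi(s)\sim s^2/4\quad(s\to0),\qquad\log\Phi(s)\sim2s/\pi\quad(s\to\infty). \tag{1.3}$$

## 2 The Inefficiency of Taylor Polynomials

This section defines the quantities to be bounded, proves three lemmas, and treats priors with a finite radius of convergence.

### 2.1 Priors and Risks

A *prior* is a real stochastic process $f$ on $[a,b]$ which has finite second moments and is infinitely differentiable in mean square. It is *analytic* if it extends to a holomorphic map from a complex neighbourhood of $[a,b]$ into complex $L^2$, and *entire* if it extends to $\mathbb C$.

For $\rho>0$, the *type* of an entire prior is
$$\tau_\rho(f)=\limsup_{r\to\infty}r^{-\rho}\max_{|z|=r}\log^+\|f(z)\|.$$
We set $\tau_\rho(f)=\infty$ if $f$ is not entire. The usual coefficient formula (Boas, 1954, Ch. 2) holds with the same proof: for entire $f$ and any $y$,
$$(\rho\,\tau_\rho(f))^{1/\rho}=\limsup_{n\to\infty}\,(n/e)^{1/\rho-1}\|f^{(n)}(y)\|^{1/n}. \tag{2.1}$$
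We call $\tau_1(f)$ the *exponential type*. If it is finite, the Borel–Cantelli lemma gives a version of $f$ whose sample paths are entire of exponential type at most $\tau_1(f)$.

Let $\Pi_{0,y}$ be the identity. For $n\ge1$, let $\Pi_{n,y}$ be the orthogonal projection
$$\Pi_{n,y}X=X-\mathbb E[X\mid f(y),\dots,f^{(n-1)}(y)].$$
The risk of the Taylor polynomial and the Bayes risk are
$$E_{n,y}(x)=\|f(x)-T_{n,y}(x)\|^2\quad\text{and}\quad P_{n,y}(x)=\|\Pi_{n+1,y}f(x)\|^2.$$
For a Gaussian prior, $P_{n,y}(x)$ is the posterior variance. The *inefficiency* is
$$Q(f)=\sup_{n\ge0}\ \sup_{x,y\in[a,b]}\frac{E_{n,y}(x)}{P_{n,y}(x)}.$$
Its local counterpart is defined by
$$v_n(y)=\|f^{(n)}(y)\|^2,\qquad w_n(y)=\|\Pi_{n,y}f^{(n)}(y)\|^2,\qquad Q_n(y)=\frac{v_n(y)}{w_n(y)}\ge1,$$
and we put $Q_n^*=\max\{Q_n(a),Q_n(b)\}$.

Let $B_n=\max_{[a,b]}\|f^{(n)}\|$. For $n\geq1$ and $x\ne y$, Taylor's theorem gives
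$$\max\bigg\{\bigg|\frac{n!\,E_{n-1,y}(x)^{1/2}}{|x-y|^n}-v_n(y)^{1/2}\bigg|,\ \bigg|\frac{n!\,P_{n-1,y}(x)^{1/2}}{|x-y|^n}-w_n(y)^{1/2}\bigg|\bigg\}\le\frac{B_{n+1}|x-y|}{n+1}. \tag{2.2}$$
Hence $Q_n(y)\le Q(f)$. If $v_n(y)>0$, then $Q_n(y)$ is the limit of $E_{n-1,y}(x)/P_{n-1,y}(x)$ as $x\to y$.

### 2.2 Bounds on the Bayes Risk

Let $\Omega\ni y$ be a bounded simply connected domain, and let $\varphi$ map it conformally onto the unit disc with $\varphi(y)=0$ and $\varphi'(y)>0$. The *conformal radius* of $\Omega$ at $y$ is $\kappa=1/\varphi'(y)$. It increases strictly with the domain.

**Lemma 2.1.** *If an analytic prior continues holomorphically from $y\in[a,b]$ to $\Omega$, then*
$$\frac{w_n(y)^{1/2}}{n!}\le\kappa^{-n}\sup_\Omega\|f\|\qquad\text{and}\qquad\limsup_{n\to\infty}\bigg(\frac{w_n(y)^{1/2}}{n!}\bigg)^{1/n}\le\frac1\kappa .$$

*Proof.* The function $\Pi_{n,y}f$ vanishes to order at least $n$ at $y$. Thus $\varphi^{-n}\Pi_{n,y}f$ is holomorphic, and its norm at $y$ is $\kappa^nw_n(y)^{1/2}/n!$. For $0<q<1$, the maximum principle bounds this norm by $q^{-n}\max_{|\varphi|=q}\|f\|$. Let $q\to1$, directly for the first claim and after $n\to\infty$ for the second. ∎

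For a non-zero entire prior, the function $u=\log\|f\|^2$ is subharmonic. Its circular means are therefore finite, continuous and non-decreasing in $r>0$. We denote these means and the deviations from them by
$$L_y(r)=\langle u(y+re^{i\theta})\rangle,\qquad\delta_y(r,\theta)=u(y+re^{i\theta})-L_y(r).$$
The next lemma shows that if Taylor polynomials at $y$ are efficient, then $u$ is nearly constant on large circles about $y$.

**Lemma 2.2.** *Let $f$ be entire and not a polynomial. If $\limsup_nQ_n(y)<C$, then $\langle\exp\delta_y(r,\cdot)\rangle\le C$ for all large $r$.*

*Proof.* The variables $D_n=\Pi_{n,y}f^{(n)}(y)$ are pairwise orthogonal. For $D_n\ne0$, put $g_n(z)=\mathbb E[f(z)D_n]/\|D_n\|$. The Taylor series of this entire function at $y$ begins with $w_n(y)^{1/2}(z-y)^n/n!$. Jensen's formula gives
$$\langle\log|g_n(y+re^{i\theta})|^2\rangle\ge\log q_n,\qquad q_n=w_n(y)r^{2n}/(n!)^2.$$
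Let $A$ be a finite non-empty set of such indices and $S=\sum_{n\in A}q_n$. By Bessel's inequality and concavity of the logarithm,
$$u\ge\log\sum_{n\in A}|g_n|^2\ge\sum_{n\in A}\frac{q_n}S\log\frac{S|g_n|^2}{q_n}.$$
Averaging over the circle yields $L_y(r)\ge\log S$. We let $A$ increase and use Parseval's identity to obtain
$$\langle\exp\delta_y(r,\cdot)\rangle=\frac{\langle\|f(y+re^{i\theta})\|^2\rangle}{\exp L_y(r)}\le\frac{\sum_nv_n(y)r^{2n}/(n!)^2}{\sum_nw_n(y)r^{2n}/(n!)^2}.$$
Both series have infinitely many positive terms, so any fixed number of terms is negligible as $r\to\infty$. The upper limit of the quotient is therefore at most $\limsup_nQ_n(y)$. ∎

For the constructions we need a standard duality bound.

**Lemma 2.3.** *Let $f$ be a zero-mean Gaussian prior with RKHS $\mathcal H$, and let $g\in\mathcal H$. Then $|g^{(n)}(y)|\le\|g\|_{\mathcal H}v_n(y)^{1/2}$. If $g(y)=\dots=g^{(n-1)}(y)=0$, then $|g^{(n)}(y)|\le\|g\|_{\mathcal H}w_n(y)^{1/2}$.*

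*Proof.* The closed linear span of $f$ contains a variable $X$ with $\|X\|=\|g\|_{\mathcal H}$ and $g(x)=\mathbb E[Xf(x)]$. Under the additional hypothesis, $X$ is independent of $f(y),\dots,f^{(n-1)}(y)$, so $\Pi_{n,y}X=X$. Both claims follow from the Cauchy–Schwarz inequality. ∎

### 2.3 Priors That Are Not Entire

Let $\Omega_r$ be the union of the open discs of radius $r$ about $a$ and $b$, and let $\Omega_\infty=\mathbb C$. For $h/2<r<\infty$, its conformal radius at either centre is $r\Gamma(r)$, where
$$\Gamma(r)=\frac{1+2\beta/\pi}{\cos\beta}\cos\frac{2\pi\beta}{\pi+2\beta},\qquad\beta=\arcsin\frac h{2r}. \tag{2.3}$$
To see this, take $b=-a=h/2$. The two circles meet at $\pm ir\cos\beta$, and $\zeta=\arctan(z/(r\cos\beta))$ maps $\Omega_r$ onto the strip $|\operatorname{Re}\zeta|<A=\pi/4+\beta/2$. The point $b$ is sent to $\beta$ with derivative $r^{-1}\cos\beta$. The strip has conformal radius $(4A/\pi)\cos(\pi\beta/(2A))$ at $\beta$, which gives (2.3). In particular,
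$$\Gamma(r)=1+\frac h{\pi r}+O(r^{-2})\qquad(r\to\infty). \tag{2.4}$$

We shall twice use the following *two-centre prior*. Let $\alpha_k>0$ be such that $\sum_k\alpha_kz^k$ has radius of convergence $R\in(h/2,\infty]$. Let $\mathcal H$ consist of the holomorphic functions on $\Omega_R$ which are real on the real axis and satisfy
$$\|g\|_{\mathcal H}^2=\sum_{c\in\{a,b\}}\sum_{k=0}^\infty\bigg(\frac{g^{(k)}(c)}{k!\,\alpha_k}\bigg)^2<\infty. \tag{2.5}$$
This is the intersection of the RKHSs of two Taylor kernels. If $(\phi_j)$ is an orthonormal basis of $\mathcal H$, then $f=\sum_jZ_j\phi_j$ is a Gaussian prior with RKHS $\mathcal H$ and is holomorphic on $\Omega_R$. Since $\|f^{(k)}(c)\|$ is the norm of the functional $g\mapsto g^{(k)}(c)$,
$$\|f^{(k)}(c)\|\le k!\,\alpha_k\qquad\text{for }c\in\{a,b\}. \tag{2.6}$$

**Theorem 2.4.** *Let $f$ be analytic but not entire, and let $R$ be the smaller of its radii of convergence at $a$ and $b$. Then $\limsup_n(Q_n^*)^{1/(2n)}>1$. If $R>h/2$, then*
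$$\limsup_{n\to\infty}(Q_n^*)^{1/(2n)}\ge\Gamma(R).$$
*For each finite $R>h/2$, equality holds for some Gaussian prior.*

*Proof.* By symmetry, assume that $R$ is the radius at $a$, so that $\limsup_n(v_n(a)^{1/2}/n!)^{1/n}=1/R$. For small $\varepsilon>0$, the prior is holomorphic on the simply connected domain $\Omega_R\cup\{z:\operatorname{dist}(z,[a,b])<\varepsilon\}$. The conformal radius of this domain at $a$ exceeds $R$, and it is at least $R\Gamma(R)$ if $R>h/2$. Lemma 2.1 gives both lower bounds.

For equality, take the two-centre prior with $\alpha_k=R^{-k}$. By (2.6), both radii of convergence are at least $R$. Since $(z-\zeta)^{-1}\in\mathcal H$ for every real $\zeta<a-R$, Lemma 2.3 shows that the radius at $a$ is exactly $R$.

Let $\varphi$ be the conformal map of $\Omega_R$ normalised at $c\in\{a,b\}$. It is real on the real axis. Because (2.5) is now a sum of two squared Hardy norms, $\|\varphi^n\|_{\mathcal H}^2\le2$. Lemma 2.3 gives $w_n(c)\ge\frac12(n!)^2(R\Gamma(R))^{-2n}$, and hence $Q_n(c)\le2\Gamma(R)^{2n}$. ∎

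## 3 The Sharp Constant

In this section we prove (1.2). If $u(z)$ were equal to $2\tau|z|$, then $\delta_b-\delta_a$ would be close to $2h\tau\cos\theta$ on large circles, so the two deviations could not both be small. We show that this obstruction survives, after averaging over the radius, without any regularity assumption on the growth of $u$.

### 3.1 Lower Bound

**Lemma 3.1.** *Let $f$ be a non-zero entire prior, let $t,C>0$, and let $\psi(\theta)$ be a smooth strictly increasing function of $\cos\theta$. Suppose that, for all $r\ge r_0>0$,*
$$\langle\exp\delta_a\rangle\le C\qquad\text{and}\qquad\langle\psi\cdot(\delta_b-\delta_a-2ht\cos\theta)\rangle\le0. \tag{3.1}$$
*Then $\tau_1(f)\le t$.*

*Proof.* The factor multiplying $\psi$ in (3.1) has mean zero, so we may assume that $\langle\psi\rangle=0$. By monotonicity, $m=\langle\psi\cos\theta\rangle>0$.

Translate so that $a=0$ and $b=h$. Write $L=L_0$ and $\delta(z)=u(z)-L(|z|)$. Since $\delta$ has mean zero on circles about the origin,
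$$\langle|\delta(re^{i\theta})|\rangle=2\langle\delta^+(re^{i\theta})\rangle\le2C\qquad(r\ge r_0). \tag{3.2}$$
For $r\geq r_1=r_0+3h$, the second inequality in (3.1) reads
$$\langle\psi\,L(|h+re^{i\theta}|)\rangle+\langle\psi\,[\delta(h+re^{i\theta})-\delta(re^{i\theta})]\rangle\le2htm. \tag{3.3}$$

For large $R$, let $\eta$ be the continuous function which vanishes outside $[r_1,R+h+1]$, equals one on $[r_1+1,R+h]$, and is linear on the two remaining intervals. Multiply (3.3) by $\eta(r)$ and integrate. Denoting the two resulting terms by $S_1$ and $S_2$, we have
$$S_1+S_2\le2htm(R+h+1). \tag{3.4}$$
All implied constants below are independent of $R$.

*The term $S_2$.* Put $\chi(re^{i\theta})=\eta(r)\psi(\theta)/r$. With $dA$ denoting area measure, a change of variables gives
$$S_2=\frac1{2\pi}\int_{\mathbb C}\delta(z)\,[\chi(z-h)-\chi(z)]\,dA(z).$$
The function $\chi$ is Lipschitz, with $|\nabla\chi|=O(r^{-2}+|\eta'(r)|r^{-1})$. The bracket vanishes unless $r_0+2h\le|z|\le R+2h+1$. It is $O(|z|^{-1})$ on two annuli of width $2h+1$ and $O(|z|^{-2})$ elsewhere. By (3.2), $S_2=O(\log R)$.

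*The term $S_1$.* Write $L(|z|)=L(r_0)+\int_{r_0}^\infty\mathbf 1\{s<|z|\}\,dL(s)$. Fubini's theorem and $\langle\psi\rangle=0$ give
$$S_1=\int_{r_0}^\infty\langle\psi\,N(s,\cdot)\rangle\,dL(s),\qquad N(s,\theta)=\int_0^\infty\eta(r)\,\mathbf 1\{|h+re^{i\theta}|>s\}\,dr.$$
For each $s$, both $\psi$ and $N(s,\cdot)$ are non-decreasing functions of $\cos\theta$. Chebyshev's correlation inequality therefore gives $\langle\psi N(s,\cdot)\rangle\ge0$.

If $r_1+1+2h\le s\le R$, the condition $|h+re^{i\theta}|>s$ is equivalent to
$$r>r_*=(s^2-h^2\sin^2\theta)^{1/2}-h\cos\theta.$$
Here $r_*\in[s-2h,s+h]$, where $\eta=1$. Thus $N(s,\theta)=R+h+\frac12-r_*$, and
$$\langle\psi N(s,\cdot)\rangle=-\langle\psi r_*\rangle=hm+O(1/s).$$
As $dL$ is a non-negative measure, for each $\varepsilon\in(0,1)$ there is an $s_\varepsilon$, independent of $R$, such that
$$S_1\ge(1-\varepsilon)hm\,[L(R)-L(s_\varepsilon)].$$

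Inserting the two estimates in (3.4) shows that $\limsup_{R\to\infty}L(R)/R\le2t$. Finally, Parseval's identity and (3.1) give
$$v_n(0)R^{2n}/(n!)^2\le\langle\|f(Re^{i\theta})\|^2\rangle\le C\exp L(R).$$
With $R=n/t$ this yields $\limsup_nv_n(0)^{1/(2n)}\le t$. The claim follows from (2.1). ∎

**Theorem 3.2.** *Every analytic prior satisfies*
$$\limsup_{n\to\infty}Q_n^*\ge\Phi(h\tau_1(f)).$$

*Proof.* Suppose that $\limsup_nQ_n^*<C<\infty$, and define $t>0$ by $\Phi(ht)=C$. It suffices to show that $\tau_1(f)\le t$. By Theorem 2.4, $f$ is entire. Polynomials have type zero, so we may assume that $f$ is not a polynomial.

By Lemma 2.2, $\langle\exp\delta_a\rangle\le C$ and $\langle\exp\delta_b\rangle\le C$ for large $r$. Put $d=(\delta_b-\delta_a)/2$. As $\delta_a$ and $\delta_b$ have mean zero, Jensen's inequality gives
$$C\ge\Big\langle\frac{e^{\delta_a}+e^{\delta_b}}2\Big\rangle=\big\langle e^{(\delta_a+\delta_b)/2}\cosh d\big\rangle\ge\exp\langle\log\cosh d\rangle.$$
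Let $s(\theta)=ht\cos\theta$, so that $\log C=\langle\log\cosh s\rangle$. Convexity of $\log\cosh$ yields
$$0\ge\langle\log\cosh d-\log\cosh s\rangle\ge\langle(d-s)\tanh s\rangle.$$
Thus (3.1) holds with $\psi=\tanh(ht\cos\theta)$, and Lemma 3.1 applies. ∎

### 3.2 An Extremal Gaussian Process

Translate the interval to $[-h/2,h/2]$ and fix $\tau\in(0,\infty)$. Let $(\xi_k)$ be a zero-mean stationary Gaussian sequence with $\mathbb E[\xi_j\xi_k]=\langle e^{i(j-k)\theta}\omega(\theta)\rangle$, and set
$$f(z)=\sum_{k=0}^\infty\xi_k\frac{(\tau z)^k}{k!},\qquad\omega(\theta)=\frac1{\cosh(h\tau\cos\theta)}. \tag{3.5}$$
The densities $\exp(\pm h\tau\cos\theta)$ would give the Bessel kernels centred at the two endpoints. The density in (3.5) is their harmonic mean.

**Theorem 3.3.** *The prior (3.5) has exponential type $\tau$ and satisfies $Q_n(y)\le\Phi(h\tau)$ for all $n$ and all $y\in[a,b]$.*

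*Proof.* Under the isometry $\xi_k\mapsto e^{ik\theta}$ into $L^2(\omega\,d\theta/2\pi)$, the variable $\tau^{-n}f^{(n)}(y)$ corresponds to $e^{in\theta}\exp(\tau ye^{i\theta})$. Since $\omega(\theta+\pi)=\omega(\theta)$ and $|y|\le h/2$,
$$\tau^{-2n}v_n(y)=\langle e^{2\tau y\cos\theta}\omega\rangle=\langle\cosh(2\tau y\cos\theta)\,\omega\rangle\le1. \tag{3.6}$$
Equality holds at the endpoints, so $\tau_1(f)=\tau$.

Gaussian conditional expectations are linear. Hence, for some monic polynomial $p$ of degree $n$,
$$\tau^{-2n}w_n(y)=\langle|p(e^{i\theta})|^2e^{2\tau y\cos\theta}\omega\rangle\ge\exp\langle\log\omega\rangle=\frac1{\Phi(h\tau)}. \tag{3.7}$$
Here we used Jensen's inequality and $\langle\log|p(e^{i\theta})|\rangle\ge0$. Dividing (3.6) by (3.7) completes the proof. ∎

We can now prove the main result, in which analyticity is not assumed.

**Theorem 3.4.** *Every prior satisfies $Q(f)\ge\Phi(h\tau_1(f))$. In particular, $Q(f)<\infty$ only if $f$ is entire of finite exponential type. Conversely, for every $\tau\in[0,\infty)$ and $C>\Phi(h\tau)$, there is a zero-mean Gaussian prior of exponential type $\tau$ with $Q(f)\le C$.*

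*Proof.* Suppose that $Q(f)<\infty$. Then $E_{n,y}(x)\le Q(f)B_0^2$ for all $n$, $x$ and $y$. Given $y$, choose $x\in[a,b]$ with $|x-y|\ge h/2$. Subtracting two consecutive Taylor polynomials gives
$$B_n\le2Q(f)^{1/2}B_0\,n!\,(2/h)^n.$$
By Taylor's theorem, $f$ is analytic. The lower bound follows from Theorem 3.2 and $Q_n^*\le Q(f)$.

For the converse with $\tau=0$, take $f=Z_0$. For $\tau>0$, start from the prior (3.5). By (2.2), (3.6) and (3.7), for large $n$,
$$\bigg(\frac{E_{n-1,y}(x)}{P_{n-1,y}(x)}\bigg)^{1/2}\le\frac{1+h\tau/(n+1)}{\Phi(h\tau)^{-1/2}-h\tau/(n+1)}.$$
Thus there is an $N$ such that $E_{n-1,y}(x)\le CP_{n-1,y}(x)$ for all $n\ge N$ and $x,y\in[a,b]$.

To handle the remaining orders, take the $Z_k$ independent of $f$ and replace $f$ by
$$F(x)=f(x)+\sum_{k=0}^{N-1}M^{N-k}Z_k\frac{x^k}{k!}.$$
The type is unchanged. For $n\ge N$, the risk $E_{n-1,y}$ is also unchanged. The Bayes risk $P_{n-1,y}$ does not decrease, because revealing the $Z_k$ reduces prediction of $F$ to prediction of $f$.

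For $n<N$, we have $M^{n-N}F^{(n)}(y)\to Z_n$ in $L^2$ as $M\to\infty$, uniformly in $y$. The covariance matrix of these $N$ Gaussian variables therefore tends uniformly to the identity. Consequently, for the prior $F$ and $1\le n<N$,
$$M^{2(n-N)}v_n(y)\to1,\qquad M^{2(n-N)}w_n(y)\to1,\qquad M^{n-N}B_{n+1}\to0,$$
uniformly in $y$. By (2.2), the remaining ratios tend uniformly to one. Hence $Q(F)\le C$ for large $M$. ∎

### 3.3 Comparison to Taylor Kernels

The modified Bessel function satisfies
$$I_0(s)=\langle e^{s\cos\theta}\rangle=\langle\cosh(s\cos\theta)\rangle.$$
Thus $I_0(s)$ and $\Phi(s)$ are the arithmetic and geometric means of the same function. In particular, $I_0(s)>\Phi(s)$ for $s>0$. As $s\to\infty$, we have $\log I_0(s)\sim s$, compared with $2s/\pi$ in (1.3).

**Theorem 3.5.** *Let $f$ be a zero-mean Gaussian prior of exponential type $\tau\in(0,\infty)$ whose covariance is a Taylor kernel with any centre $c\in\mathbb R$. Then $\limsup_nQ_n^*\ge I_0(h\tau)$. Equality holds for the Bessel kernel with $\lambda=\tau^2$ centred at the midpoint.*

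*Proof.* After a reflection, assume that $h'=b-c\ge h/2$. Suppose that $\limsup_nQ_n(b)<C=I_0(2h't)$ with $t>0$, and put $s=2h't\cos\theta$. Since $\|f(z)\|$ depends only on $|z-c|$, we have $\delta_c=0$. Lemma 2.2 and convexity give, for large $r$,
$$0\ge\langle e^{\delta_b}-e^s\rangle\ge\langle e^s(\delta_b-s)\rangle.$$
Lemma 3.1 on $[c,b]$ with $\psi=e^s$ yields $\tau\le t$. Hence $C\ge I_0(h\tau)$.

The Bessel kernel centred at the midpoint corresponds to $\omega=1$ in (3.5). The computations in (3.6) and (3.7) then give $Q_n(y)\le I_0(h\tau)$ on $[a,b]$. ∎

## 4 General Orders of Growth

The function $\Phi$ also governs priors of other orders, once $\tau$ is replaced by a quantity depending on $n$. Fix $\rho,\tau\in(0,\infty)$ and put
$$\ell=(\rho\tau)^{1/\rho},\qquad t_n=\ell\,n^{1-1/\rho}.$$

**Theorem 4.1.** *Every analytic prior with $\tau_\rho(f)\ge\tau$ satisfies*
$$\limsup_{n\to\infty}\frac{\log Q_n^*}{\log\Phi(ht_n)}\ge1.$$
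*There is a zero-mean Gaussian prior with $\tau_\rho(f)=\tau$ such that, for each $y\in[a,b]$,*
$$\log Q_n(y)\le(1+o(1))\log\Phi(ht_n).$$

The case $\rho=1$ follows from Theorems 3.2 and 3.3. Since $t_n=o(n)$, Theorem 2.4 gives the lower bound for priors that are not entire. The remaining cases are proved in Sections 4.1 and 4.2, using (1.3) and a classical property of the central index.

**Lemma 4.2.** *Let $\gamma>0$. Suppose that $\alpha_k\ge0$, $\alpha_k^{1/k}\to0$ and $\limsup_k(k/e)^\gamma\alpha_k^{1/k}\ge\ell$. Then there is a sequence of pairs $(n,r)$, with $n,r\to\infty$, along which*
$$\alpha_nr^n=\max_k\alpha_kr^k\qquad\text{and}\qquad r\le(1+o(1))n^\gamma/\ell.$$

*Proof.* Let $\mu(r)=\max_k\alpha_kr^k$ and let $\nu(r)$ be the largest maximising index. Then $\nu(r)\to\infty$ and $\log\mu(r)=\log\mu(1)+\int_1^r\nu(s)s^{-1}ds$.

If the claim fails, there is an $\ell'\in(0,\ell)$ such that $\nu(r)\le(\ell'r)^{1/\gamma}$ for large $r$. Then $\log\mu(r)\le\gamma(\ell'r)^{1/\gamma}+O(1)$. Taking $r=k^\gamma/\ell'$ in $\alpha_k\le\mu(r)r^{-k}$ gives $\limsup_k(k/e)^\gamma\alpha_k^{1/k}\le\ell'$, a contradiction. ∎

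### 4.1 Orders Greater Than One

*Proof of the lower bound.* By (2.1), Lemma 4.2 applies with $\gamma=1/\rho$ and
$$\alpha_k=\max\{\|f^{(k)}(a)\|,\|f^{(k)}(b)\|\}/k!.$$
Along the resulting sequence, $n/r\ge(1-o(1))t_n$. Put $s=(1-1/n)r$. On $\Omega_s$,
$$\|f\|\le\sum_k\alpha_ks^k\le n\alpha_nr^n.$$
Apply Lemma 2.1 at an endpoint that attains the maximum defining $\alpha_n$. For large $n$, this gives
$$(Q_n^*)^{1/2}\ge\frac{(s\Gamma(s))^n}{nr^n}\ge\frac{\Gamma(s)^n}{4n}.$$
By (2.4) and $\log n=o(t_n)$, we obtain $\log Q_n^*\ge(2h/\pi-o(1))t_n$ along the sequence. ∎

*Proof of the upper bound.* Take the two-centre prior (2.5) with $\alpha_k=\ell^k(k!)^{-1/\rho}$. Put $r_k=k^{1/\rho}/\ell$, so that
$$\tau r_k^\rho=k/\rho,\qquad\rho\tau r_k^{\rho-1}=k/r_k=t_k.$$
Let $G(x)=x-1-\log x\ge0$. The inequalities $(k/e)^k\le k!\le ek(k/e)^k$ give, for $k\ge1$,
$$\alpha_kr_k^k\ge\frac{\exp(\tau r_k^\rho)}{ek},\qquad\log(\alpha_ks^k)-\tau s^\rho\le-\frac k\rho\,G\big((s/r_k)^\rho\big). \tag{4.1}$$

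Fix $y\in[a,b]$. We first bound $v_n(y)$. By (2.6) and (4.1), on $\Omega_{r_n}$ we have
$$\|f\|\le\sum_k\alpha_kr_n^k\le e^{(n+1)/\rho}\sum_k(r_n/r_{n+1})^k=O(n^2)\,\alpha_nr_n^n.$$
For large $n$, this domain contains the disc of radius $(r_n^2-h^2/4)^{1/2}$ about $y$. Since $n/r_n^2=o(t_n)$, Cauchy's estimate gives
$$v_n(y)^{1/2}\le n!\,\alpha_n\exp(o(t_n)). \tag{4.2}$$

To bound $w_n(y)$, we construct a test function for Lemma 2.3. Fix $\varepsilon>0$. The function $\max_{c\in\{a,b\}}(c-y)\cos\theta$ is continuous and even, and has mean $h/\pi$. By Fejér's theorem, $h/\pi$ minus this function is uniformly approximable by $\operatorname{Re}q(e^{i\theta})$, where $q$ is a real polynomial with $q(0)=0$. Truncating the power series of $e^q$ yields a real polynomial $p$ with $p(0)=1$, no zeros on the unit circle, and
$$\log|p(e^{i\theta})|+(c-y)\cos\theta\le h/\pi+\varepsilon\qquad(c\in\{a,b\}). \tag{4.3}$$
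Set
$$g(z)=(z-y)^n\,p\big((z-y)/r_n\big)^{\lfloor t_n\rfloor}.$$
Its degree is $D=(1+o(1))n$, so $r_D=(1+o(1))r_n$. We claim that, for large $n$,
$$\log(\alpha_n|g(z)|)-\tau s^\rho\le(h/\pi+2\varepsilon)t_n \tag{4.4}$$
whenever $z=c+se^{i\theta}$ with $c\in\{a,b\}$ and $0\le s\le r_D$.

With $d=|z-y|$, the left side of (4.4) equals
$$[\log(\alpha_nd^n)-\tau d^\rho]+\tau(d^\rho-s^\rho)+\lfloor t_n\rfloor\log\big|p\big((z-y)/r_n\big)\big|.$$
The first term is non-positive by (4.1). As $|d-s|\le h$, the other two are bounded above by $O(t_n)$. Let $\sigma>0$ be small and fixed. If $s\le(1-\sigma)r_n$, then (4.1) bounds the first term by a negative constant times $n$, and (4.4) follows from $t_n=o(n)$.

If $|s/r_n-1|\le\sigma$, then, uniformly in $s$ and $\theta$,
$$d=s+(c-y)\cos\theta+o(1),\qquad(z-y)/r_n=(s/r_n)e^{i\theta}+o(1).$$
The last two terms therefore sum to
$$t_n\Big[(s/r_n)^{\rho-1}(c-y)\cos\theta+\log\big|p\big((s/r_n)e^{i\theta}\big)\big|+o(1)\Big].$$
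For sufficiently small $\sigma$, continuity and (4.3) give (4.4). This proves the claim.

Now apply Cauchy's estimate on $|z-c|=r_k$. By (4.1) and (4.4),
$$\frac{|g^{(k)}(c)|}{k!\,\alpha_k}\le\frac{ek}{\alpha_n}\exp\big((h/\pi+2\varepsilon)t_n\big)\qquad(1\le k\le D).$$
The term $k=0$ is bounded by (4.4) with $s=0$. Hence $\|g\|_{\mathcal H}\le O(n^2)\alpha_n^{-1}\exp((h/\pi+2\varepsilon)t_n)$. Since $g$ vanishes to order $n$ at $y$ and $g^{(n)}(y)=n!$, Lemma 2.3 gives
$$w_n(y)^{1/2}\ge n!\,\alpha_n\exp\big(-(h/\pi+2\varepsilon+o(1))t_n\big). \tag{4.5}$$
As $\varepsilon$ is arbitrary, (4.2) and (4.5) imply $\log Q_n(y)\le(2h/\pi+o(1))t_n$. Together with $w_n\le v_n$, they also imply $(v_n(y)^{1/2}/(n!\alpha_n))^{1/n}\to1$. By (2.1), $\tau_\rho(f)=\tau$. ∎

### 4.2 Orders Less Than One

Here $t_n$ decreases to zero.

*Proof of the lower bound.* If $\tau_1(f)>0$, the claim follows from Theorem 3.2. Otherwise, apply Lemma 4.2 with $\alpha_k=\|f^{(k)}(a)\|$ and $\gamma=1/\rho-1$. Along the resulting sequence, $rt_n\le1+o(1)$.

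Put $X_k=f^{(k)}(a)/\alpha_n$ and $Y_k=f^{(k)}(b)/\alpha_n$. Then $\|X_n\|=1$ and $\|X_{n+j}\|\le r^{-j}$ for $j\ge-1$. Taylor expansion in $L^2$ gives
$$Y_{n-1}=X_{n-1}+hX_n+O(r^{-1}),\qquad Y_n=X_n+hX_{n+1}+O(r^{-2}).$$
Therefore $\|Y_{n-1}\|\|Y_n\|\le r+O(1)$ and
$$h=\mathbb E[Y_{n-1}Y_n]-\mathbb E[X_{n-1}X_n]-h\,\mathbb E[X_{n-1}X_{n+1}]+O(r^{-1}). \tag{4.6}$$

Suppose that $\log Q_k^*\le q^2t_k^2$ for some $q>0$ and all large $k$. For $j<k$, the conditional expectation predicts $X_k$ at least as well as any multiple of $X_j$ does. Hence
$$\mathbb E[X_jX_k]^2\le(1-1/Q_k^*)\|X_j\|^2\|X_k\|^2\le q^2t_k^2\|X_j\|^2\|X_k\|^2,$$
and the same holds for the $Y_k$. Equation (4.6) now gives
$$h\le2qrt_n+O(t_n+r^{-1})\le2q+o(1).$$
Thus $q\ge h/2$, which is the claim by (1.3). ∎

*Proof of the upper bound.* Take the midpoint to be $0$. Let $\beta_k=t_1\cdots t_k$, with $\beta_0=1$, and let $f(z)=\sum_k\beta_kZ_kz^k/k!$. This prior has a Taylor kernel, its RKHS norm is given by $\|g\|_{\mathcal H}^2=\sum_kg^{(k)}(0)^2/\beta_k^2$, and $\tau_\rho(f)=\tau$ by (2.1). For $|y|\le h/2$,
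$$v_n(y)=\beta_n^2\big(1+y^2t_{n+1}^2+O(t_n^4)\big).$$
Consider the test function
$$g(z)=\frac{(z-y)^n}{n!}+y\,t_{n+1}^2\frac{(z-y)^{n+1}}{(n+1)!}.$$
The terms $k=n+1$, $n$ and $n-1$ of $\beta_n^2\|g\|_{\mathcal H}^2$ are, respectively,
$$y^2t_{n+1}^2,\qquad(1-y^2t_{n+1}^2)^2,\qquad y^2t_n^2+O(t_n^4).$$
For $2\le j\le n$, we have $g^{(n-j)}(0)=O(h^j/j!)$ and $\beta_n/\beta_{n-j}\le t_{n-1}^2t_1^{j-2}$. The remaining terms therefore sum to $O(t_n^4)$. By Lemma 2.3,
$$Q_n(y)\le v_n(y)\|g\|_{\mathcal H}^2=1+y^2t_n^2+O(t_n^4).$$
Since $y^2\le h^2/4$, this completes the proof of Theorem 4.1. ∎

**Remark 4.3.** The lower bounds extend to priors on $\mathbb R^d$ by restriction to a line segment, with growth measured along the corresponding complex line. The multivariate Taylor polynomial restricts to the univariate one, and observing the additional partial derivatives can only lower the Bayes risk. We do not claim sharpness for $d>1$.

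## 5 Two Examples

Consider first the exponential kernel $\exp(\lambda xx')$, for which $\rho=2$ and $\tau=\lambda/2$. Comparing covariances shows that $f(y+\cdot)$ has the same law as $z\mapsto e^{\lambda y^2/2+\lambda yz}f(z)$. Leibniz's rule then gives $w_n(y)=e^{\lambda y^2}\lambda^nn!$ and
$$Q_n(y)=\sum_{k=0}^n\binom nk\frac{(\lambda y^2)^k}{k!}.$$
For $y\neq0$ we have $\log Q_n(y)\sim2|y|\sqrt{\lambda n}$. The upper estimate follows from $\binom nk\le n^k/k!$, and the lower one from the single term $k=\lfloor|y|\sqrt{\lambda n}\rfloor$. With the kernel centred at the midpoint, $\log Q_n^*\sim h\sqrt{\lambda n}$. By Theorem 4.1, another prior of the same order and type reduces this exponent by the factor $2/\pi$, and no prior of that order and type reduces it further.

Consider next the function $\sin(\pi x)$ on $[-1,1]$, which Karvonen et al. (2021) use as a numerical example. If the RKHS of a zero-mean Gaussian prior contains this function, then $\tau_1(f)\ge\pi$ by Lemma 2.3 and (2.1). Since $\cosh x>e^{|x|}/2$, Theorem 3.4 gives
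$$Q(f)\ge\Phi(2\pi)>e^4/2>27.$$
Under every such prior, some Taylor prediction on the interval has more than 27 times the Bayes risk. If the RKHS contains a function which is not entire of exponential type, such as $e^{-x^2}$ or $(1+x^2)^{-1}$, then $Q(f)=\infty$.

## 6 Conclusion

Among priors with finite second moments, the Bayesian interpretation of Taylor polynomials extends to an interval of expansion points, up to a constant factor in risk, only for entire priors of exponential type. The best factor is $\Phi(h\tau)$, and approaching it requires a prior outside the class of Taylor kernels. Theorems 2.4 and 4.1 give the unavoidable loss for priors of other growth. The corresponding sharp constant for a convex body of expansion points in $\mathbb R^d$ remains open.

## References

R. P. Boas (1954). *Entire Functions*. Academic Press.

A. Borichev, A. Nishry and M. Sodin (2017). Entire functions of exponential type represented by pseudo-random and random Taylor series. *Journal d'Analyse Mathématique* 133. arXiv:1409.2736.

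K. C. Chan and J. H. Shapiro (1991). The cyclic behavior of translation operators on Hilbert spaces of entire functions. *Indiana University Mathematics Journal* 40.

S. Ciulli and J. Fischer (1961). A convergent set of integral equations for singlet proton-proton scattering. *Nuclear Physics* 24.

W. S. Cleveland (1971). Projection with the wrong inner product and its application to regression with correlated errors and linear filtering of time series. *Annals of Mathematical Statistics* 42.

O. Costin and G. V. Dunne (2022). Uniformization and constructive analytic continuation of Taylor series. *Communications in Mathematical Physics* 392. arXiv:2009.01962.

U. Grenander and G. Szegő (1958). *Toeplitz Forms and Their Applications*. University of California Press.

W. K. Hayman (1974). The local growth of power series: a survey of the Wiman–Valiron method. *Canadian Mathematical Bulletin* 17.

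T. Karvonen, J. Cockayne, F. Tronarp and S. Särkkä (2021). A probabilistic Taylor expansion with Gaussian processes. arXiv:2102.00877.

K. Kirchner and D. Bolin (2022). Necessary and sufficient conditions for asymptotically optimal linear prediction of random fields on compact metric spaces. *Annals of Statistics* 50. arXiv:2005.08904.

M. L. Stein (1999). *Interpolation of Spatial Data: Some Theory for Kriging*. Springer.

B. Zwicknagl and R. Schaback (2013). Interpolation and approximation in Taylor spaces. *Journal of Approximation Theory* 171.
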